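# Optimal Mixing Rates for Split Augmented Langevin Sampling via Multilevel Dual Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Split augmented Langevin sampling enforces a hard constraint by tying a Langevin particle to a feasible copy through a penalty and a Lagrange multiplier. Blanke et al. (2025) stated a rate $O(\ln t/\sqrt t)$, in Kullback–Leibler divergence, for convergence to the saddle point of this formulation. Their bound is time-averaged and assumes bounded iterates. We determine the optimal rate. A multilevel version of their algorithm reaches divergence $\tilde O(d/t^2)$ in dimension $d$ after $t$ gradient and projection queries. The bound holds for the final sample and for its strictly feasible projection, with no assumption on the iterates. We also prove that no algorithm improves on $d/t^2$ by more than logarithmic factors, even when the constraint set is known and the condition number is constant.

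## 1 Introduction

Many scientific applications require samples that lie in a prescribed set, while the model is available only through its score. Blanke et al. (2025) address this problem with Constrained Alternated Split Augmented Langevin (CASAL). One variable follows Langevin dynamics, a second is kept feasible by projection, and a multiplier forces their means to agree. The main convergence result of that paper is a rate $O(\ln t/\sqrt t)$ towards the saddle point of the resulting variational problem, for convex potentials and bounded convex sets.

The difficulty is that the target depends on an unknown multiplier, which is itself an expectation under the target. Existing primal-dual analyses treat the resulting noise as in stochastic optimization, and obtain the exponent $1/2$. A sampler, however, only needs its output to have the right law after averaging over the estimated multiplier. This averaging cancels the estimation error to first order. We exploit the cancellation and show that no further gain is possible.

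**Contributions.** We introduce multilevel CASAL and prove the rate $\tilde O(d/t^2)$ for its final sample (Proposition 4.1). The result covers all convex smooth potentials with bounded convex constraints, and also unbounded constraints when the potential is strongly convex. We then prove a matching lower bound for all randomized algorithms (Proposition 4.2). Divergence $\varepsilon^2$ therefore costs $\tilde\Theta(\sqrt d/\varepsilon)$ queries, whereas the earlier rate gives $\tilde O(\varepsilon^{-4})$ with an unspecified dependence on $d$.

## 2 Problem formulation of split Langevin sampling

**Split target distribution.** Let $p\propto e^{-f}$ be a probability density on $\mathbb R^d$. Let $\mathcal C$ be a constraint set with projection $P_{\mathcal C}$, and let $\rho>0$. Write $D$ for the Kullback–Leibler divergence. Blanke et al. (2025) relax the conditioning of $p$ on $\mathcal C$ to a problem over laws $q$ of pairs $(x,z)\in\mathbb R^d\times\mathcal C$ with finite second moments:

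$$
\underset{q}{\text{minimize}}\quad D(q^x\|p)+\frac\rho2\,\mathbb E_q|x-z|^2\qquad\text{subject to}\quad \mathbb E_q[x-z]=0. \tag{P}
$$

We denote its solution by $q_\star$, with marginals $q_\star^x$ and $q_\star^z$.

**Assumptions.** The set $\mathcal C$ is nonempty, closed and convex. The potential $f$ is $\alpha$-convex with $\alpha\ge0$, and $\beta$-smooth. Either $\alpha>0$ or $\mathcal C$ is bounded.

**Parameters.** Given a starting pair $(x_0,\mu_0)$, put $z_0=P_{\mathcal C}(x_0+\mu_0)$ and

$$
\kappa=(\beta+\rho)\Big(\frac1\rho+\min\Big\{\frac1\alpha,\operatorname{diam}(\mathcal C)^2\Big\}\Big),
$$

$$
R=\sqrt d+\frac{|\nabla f(x_0)+\rho(x_0-z_0+\mu_0)|}{\sqrt{\beta+\rho}}+\sqrt{\beta+\rho}\;|x_0-z_0|.
$$

The initial residual $R$ enters our bounds only through its logarithm.

**Objective.** A *query* is one evaluation of $\nabla f$ and one of $P_{\mathcal C}$. An iteration of CASAL costs one query. We ask how close to $q_\star$ a sample can be after at most $t$ queries.

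**Example 2.1 [Single-loop iterations].** CASAL moves $x$, $z$ and the multiplier on a common time scale, which can bias it. Take $f(x)=x^2/2$, $\mathcal C=\mathbb R$ and $\rho=1$, so that $q_\star^x=\mathcal N(0,1)$. The small-step limit of CASAL is

$$
dx=-(2x-z+\mu)\,ds+\sqrt2\,dB,\qquad dz=(x-z+\mu)\,ds,\qquad d\mu=(x-z)\,ds .
$$

This linear system is stable. Its Lyapunov equation gives the stationary covariance $\frac18\left(\begin{smallmatrix}5&3&1\\3&4&1\\1&1&1\end{smallmatrix}\right)$, so $x$ has variance $5/8$.

The earlier analysis also assumes $|x_t-z_t+\mu_t|\le M$. For bounded $\mathcal C$, Gaussian noise makes this quantity unbounded already at $t=1$. We therefore modify the iteration, keeping the same target and the same oracles, and we do not use the earlier convergence proof.

## 3 Multilevel split-augmented Langevin

### 3.1 Dual formulation

Let $g(y)=\frac\rho2\operatorname{dist}(y,\mathcal C)^2$. For a rescaled multiplier $\mu\in\mathbb R^d$, define

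$$
V_\mu(x)=f(x)+g(x+\mu),\qquad q_\mu\propto e^{-V_\mu},\qquad e_\mu(x)=x-P_{\mathcal C}(x+\mu).
$$

The classical method of multipliers iterates the map $T(\mu)=\mu+\mathbb E_{q_\mu}[e_\mu(x)]$.

**Proposition 3.1 [Dual contraction].** The map $T$ is $\frac{\beta}{\beta+\rho}$-Lipschitz and satisfies $T(\mu)=-\mathbb E_{q_\mu}[\nabla f]/\rho$. Let $\mu_\star$ be its fixed point. The unique solution of (P) is the law of $(x,P_{\mathcal C}(x+\mu_\star))$ with $x\sim q_{\mu_\star}$.

This form of the solution is due to Blanke et al. (2025). The contraction shows that logarithmically many dual steps suffice, for every $\rho>0$.

### 3.2 Multilevel CASAL

Rescaling space leaves $\kappa$ and $R$ unchanged, so we assume $\beta+\rho=1$. For a budget $t\ge3$ and a large universal constant $c_1$, set

$$
\Lambda=\lceil\ln(\kappa Rt)\rceil,\qquad K=\lceil\kappa\Lambda\rceil,\qquad \Theta=\lceil c_1\kappa\Lambda^2\rceil .
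$$

**Inner chain.** Given $\mu$, let $\hat x_\mu$ be the result of $\Theta$ unit gradient steps on $V_\mu$ from $x_0$. The chain with step $\tau$ starts from $\mathcal N(\hat x_\mu,I/2)$ and repeats $\Theta/\tau$ times

$$
z\leftarrow P_{\mathcal C}(x+\mu),\qquad x\leftarrow x-\tau\nabla f(x)-\tau\rho(x-z+\mu)+\sqrt{2\tau}\,w,\qquad w\sim\mathcal N(0,I).
$$

This is the primal step of CASAL with $z$ minimized exactly. We call its final point $x^\tau$. Two chains are *coupled* if they share their starting point and their Brownian path.

> **Algorithm 1: Multilevel CASAL**
>
> **input** $\nabla f$, $P_{\mathcal C}$, $(x_0,\mu_0)$ and $n=2^J$. Put $\tau_\ell=2^{-\ell}$.
>
> **for** $k=0,\dots,K-1$, with $\mu=\mu_k$ and fresh randomness:
> 1. Let $Y_0$ be the average of $n$ independent copies of $e_\mu(x^{\tau_0})$.
> 2. For $1\le\ell\le J$, let $Y_\ell$ be the average of $n\tau_\ell$ independent copies of $e_\mu(x^{\tau_\ell})-e_\mu(x^{\tau_{\ell-1}})$, each computed from coupled chains.
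> 3. Set $\mu_{k+1}=\mu_k+Y_0+\dots+Y_J$.
>
> **output stage**, with $\mu=\mu_K$:
>
> 4. Draw $\zeta=x^{1/n}+w$ with $w\sim\mathcal N(0,I)$, and put $U(x)=V_\mu(x)+\frac12|x-\zeta|^2$.
> 5. Obtain $x'$ by $\Theta$ gradient steps of size $1/2$ on $U$ from $\zeta$.
> 6. Draw $x_{\rm out}$ by underdamped Langevin Monte Carlo for the potential $U(x)-\langle\nabla U(x'),x\rangle$, whose minimizer is $x'$. Use accuracy $\sqrt d/n$ in (T4) of Appendix A.
>
> **return** $x_{\rm out}$ and $z_{\rm out}=P_{\mathcal C}(x_{\rm out}+\mu_K)\in\mathcal C$.

We take $n$ to be the largest power of two for which the algorithm makes at most $t$ queries.

**Role of averaging.** A Gaussian model explains the rate. Suppose that $q_\mu=\mathcal N(\mu,I)$ and that the multiplier has error $\mathcal N(b,\Sigma)$. The average divergence of the components is $(|b|^2+\operatorname{tr}\Sigma)/2$. The divergence of their mixture is only about $|b|^2/2+\|\Sigma\|_F^2/4$. The levels are sized so that the bias and each contribution to $\|\Sigma\|_F$ have order $\sqrt d/n$. The proof establishes such a bound for general $q_\mu$, even when the error in the multiplier has large norm.

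## 4 Non-asymptotic convergence analysis

Proofs are given in Appendix B.

### 4.1 Convergence and mixing rate

**Proposition 4.1 [Mixing rate].** There is a universal constant $c$ with the following property. Under the Assumptions, if $t\ge(\kappa\Lambda)^c\sqrt d$, then Algorithm 1 makes at most $t$ queries and

$$
D\big(\operatorname{law}(x_{\rm out})\,\|\,q_\star^x\big)+D\big(\operatorname{law}(z_{\rm out})\,\|\,q_\star^z\big)\le(\kappa\Lambda)^c\,\frac{d}{t^2}.
$$

### 4.2 Optimality of the rate

**Proposition 4.2 [Lower bound].** There are universal constants $c,c'>0$ with the following property. For all $t\ge3$ and $d\ge c\ln t$, there are a compact convex set $\mathcal C\subset\mathbb R^d$ with nonempty interior, a starting pair, and a finite family of smooth potentials such that:

1. every potential satisfies the Assumptions with $\alpha=\frac12$, $\beta=\frac32$ and $\rho=1$, and has $R=\sqrt d$;
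2. for every randomized algorithm that knows $\mathcal C$ and evaluates $(f,\nabla f)$ at most $t$ times, there is a potential in the family for which the output law $\hat q$ satisfies

$$
\operatorname{TV}(\hat q,q_\star^x)\ge c'\min\Big\{1,\frac{\sqrt d}{t\ln^8t}\Big\}.
$$

These instances have $\kappa\le8$. By Pinsker's inequality, $D(\hat q\|q_\star^x)\ge2c'^2\min\{1,d/(t^2\ln^{16}t)\}$. In particular, no guarantee of the form $\operatorname{poly}(d)\,t^{-2-\delta}$ with $\delta>0$ is possible. The two propositions together give the following statement.

**Corollary 4.3 [Query complexity].** Consider the instances with $\kappa$ at most a fixed constant $\kappa_0\ge8$, and with $R$ at most a fixed power of $d/\varepsilon$, no smaller than $\sqrt d$. For small $\varepsilon$ and $d\ge c\ln(1/\varepsilon)$, the budget needed to sample $q_\star^x$ within total variation $\varepsilon$, or within divergence $\varepsilon^2$, is $\sqrt d/\varepsilon$ up to factors polylogarithmic in $d/\varepsilon$.

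## 5 Related work

**Primal-dual sampling.** Besides CASAL, the closest work is that of Chamon et al. (2024), who prove an averaged rate $\tilde O(t^{-1/2})$ for expectation constraints. Hadou et al. (2026) obtain the same exponent for diffusion models, up to a bias floor. Burger et al. (2024) study the bias caused by coupled time scales in another primal-dual Langevin scheme. Variable splitting for sampling appears in Vono et al. (2019). We know of no earlier lower bound for (P).

**Sampling a fixed potential.** A known strongly convex smooth potential can be sampled with $\sqrt d\operatorname{polylog}(d/\varepsilon)$ queries (Altschuler and Chewi, 2023). At constant accuracy and condition number two, $d^{o(1)}$ queries suffice (OpenAI, 2026). Proposition 4.2 excludes both behaviors for (P), so the unknown multiplier has a cost in accuracy and in dimension. Our output stage is one step of the proximal sampler (Lee et al., 2021).

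**Multilevel methods.** The estimator follows Giles (2008) and, for invariant measures, Giles et al. (2020). Pedrotti and Whalley (2026) proved a Langevin discretization error of order $\tau\sqrt d$ for strongly convex potentials with only a Lipschitz gradient. We need a version with high moments, a cold start and no strong convexity. We derive it from the decomposition of Lyons and Zheng (1988).

**Sampling without learning.** The $\sqrt d/n$ effect is familiar from sample amplification (Axelrod et al., 2019). We control it with the Gaussian Stein kernels of Chatterjee (2009) and Nourdin and Peccati (2009). Our lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2016). The link between smoothness and simulation cost comes from Bernoulli factories (Nacu and Peres, 2005). Chen et al. (2026) prove a $1/\varepsilon$ lower bound for noisy gradients, whereas our oracles are exact.

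## 6 Conclusion

The optimal mixing rate for the convex split problem is $d/t^2$, up to logarithmic factors, and multilevel dual ascent attains it. As in Blanke et al. (2025), this rate concerns the solution of (P) at fixed $\rho$, and the relaxation error is a separate matter. We have not optimized the power of $\kappa$. The lower bound concerns the marginal $q_\star^x$, a fixed budget, and dimensions at least logarithmic in that budget. Non-convex constraints remain open.

## A Notation and standard tools

The letters $c,c'$ denote positive universal constants that may change between lines. We fix $r=8\Lambda\ge16$ and write $\|\cdot\|_r$ for the $L^r$ norm of a Euclidean or Frobenius norm. We write $A\lesssim B$ for $A\le(\kappa\Lambda)^cB$. Thus $r,K,\Theta,J\lesssim1$.

A density $q$ satisfies $\mathrm{LSI}(\varkappa)$ if $D(\nu\|q)\le\frac\varkappa2\mathbb E_\nu|\nabla\ln(\nu/q)|^2$ for all $\nu$. We use four known results.

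**(T1)** (Bakry et al., 2014; Aida and Stroock, 1994.) An $\alpha$-strongly log-concave density satisfies $\mathrm{LSI}(1/\alpha)$. Under $\mathrm{LSI}(\varkappa)$:

- $\|F-\mathbb EF\|_s\le c\sqrt{\varkappa s}\,\|\nabla F\|_s$ for scalar $F$ and $s\ge2$;
- $1$-Lipschitz functions are sub-Gaussian with variance proxy $\varkappa$;
- $W_2^2(\nu,q)\le2\varkappa D(\nu\|q)$;
- the Langevin diffusion contracts $D(\cdot\|q)$ by a factor $e^{-2s/\varkappa}$ in time $s$.

**(T2)** (Milman, 2010.) If $q$ is log-concave and $q(|F-\mathbb EF|\ge s)\le2e^{-s^2/\varkappa}$ for all $1$-Lipschitz $F$ and all $s>0$, then $q$ satisfies $\mathrm{LSI}(c\varkappa)$.

**(T3)** (Pinelis, 1994.) Centered i.i.d. vectors satisfy $\|Y_1+\dots+Y_N\|_r\le c\sqrt{rN}\,\|Y_1\|_r$.

**(T4)** (Altschuler and Chewi, 2023, Theorem 4.1, at Rényi order two.) Let a $1$-strongly convex, $2$-smooth potential be given with its minimizer, and let $\varepsilon\le c'$. With $(\sqrt d/\varepsilon)\operatorname{polylog}(d/\varepsilon)$ gradient evaluations, underdamped Langevin Monte Carlo returns a sample whose $\chi^2$ divergence from the Gibbs law satisfies $\ln(1+\chi^2)\le\varepsilon^2$.

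## B Proofs

We work with a slightly larger class of problems. A pair $(f,g)$ is *admissible* if $f$ is $\alpha$-convex and $\beta$-smooth, $g$ is convex and $\rho$-smooth, and $y-\nabla g(y)/\rho$ stays in a convex set of diameter at most $\delta\le\infty$. We require $\alpha>0$ or $\delta<\infty$.

We define $\kappa$ with $\delta$ in place of $\operatorname{diam}(\mathcal C)$, and put $e_\mu(x)=\nabla g(x+\mu)/\rho-\mu$. This map is $1$-Lipschitz. The Assumptions give an admissible pair. Until Section B.6 we normalize $\beta+\rho=1$.

### B.1 Proof of Proposition 3.1

**Lemma 1 [Geometry].** For all $\mu,x,x'$,

$$
\langle\nabla V_\mu(x)-\nabla V_\mu(x'),x-x'\rangle\ge\frac{|x-x'|^2}{4\kappa}-1. \tag{1}
$$

The density $q_\mu$ satisfies $\mathrm{LSI}(c\kappa)$. For every minimizer $m$ of $V_\mu$,

$$
|m-x'|\lesssim1+|\nabla V_\mu(x')|,\qquad \mathbb E_{q_\mu}|x-x'|^2\lesssim d+|\nabla V_\mu(x')|^2. \tag{2}
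$$

*Proof.* The first two claims are immediate if $1/\alpha\le\delta^2$. Otherwise $\kappa=1/\rho+\delta^2$. With $s=|x-x'|$, the left side of (1) is at least $\max\{0,\rho s^2-\rho\delta s\}$. Considering $s\ge2\delta$ and $s<2\delta$ separately proves (1). Together with convexity, it gives

$$
V_\mu(x)\ge V_\mu(0)+\langle\nabla V_\mu(0),x\rangle+|x|^2/(16\kappa)-1, \tag{3}
$$

so $q_\mu$ is well defined.

Choose $y_0$ in the set of diameter $\delta$, and let $W(x)=f(x)+\frac\rho2|x+\mu-y_0|^2$. This potential is $\rho$-strongly convex, and $|\nabla V_\mu-\nabla W|\le\rho\delta$. The two Langevin diffusions, driven by the same noise from the same point, stay within distance $\delta$. Their invariant laws can therefore be coupled within distance $\delta$. Hence $q_\mu$ has Gaussian concentration with constant $c(1/\rho+\delta^2)$, and (T2) applies.

For (2), take $x=m$ in (1), or integrate (1) using $\mathbb E_{q_\mu}\langle\nabla V_\mu(x),x-x'\rangle=d$. ∎

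*Proof of Proposition 3.1.* Let $\Phi(\mu)=-\ln\int e^{-V_\mu}$, which is convex by Prékopa's theorem. Since $\mathbb E_{q_\mu}\nabla V_\mu=0$,

$$
\nabla\Phi(\mu)=\mathbb E_{q_\mu}\nabla g(x+\mu)=\rho T(\mu)=-\mathbb E_{q_\mu}\nabla f.
$$

Substitute $x\mapsto x-\rho v$ in the integral defining $\Phi(\mu+v)$. Jensen's inequality gives

$$
\begin{aligned}
\Phi(\mu+v)-\Phi(\mu)&\le\mathbb E_{q_\mu}\big[f(x-\rho v)-f(x)+g(x+\mu+\beta v)-g(x+\mu)\big]\\
&\le\langle\nabla\Phi(\mu),v\rangle+\tfrac12\beta\rho|v|^2 .
\end{aligned}
$$

Thus $\Phi$ is $\beta\rho$-smooth, and $T$ is Lipschitz with constant $\beta\le1-1/\kappa$. This part holds for every admissible pair.

For a feasible $q$ in (P), the objective equals

$$
D(q^x\|p)+\tfrac\rho2\mathbb E|x+\mu_\star-z|^2-\tfrac\rho2|\mu_\star|^2\ \ge\ D(q^x\|q_{\mu_\star})+\text{constant}.
$$

Equality holds exactly when $z=P_{\mathcal C}(x+\mu_\star)$ almost surely. The stated law attains the minimum of the right side, and it is feasible because $T(\mu_\star)=\mu_\star$. ∎

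By contraction and (2),

$$
|\mu_0-\mu_\star|\le\kappa\,|\mathbb E_{q_{\mu_0}}e_{\mu_0}|\le\kappa\big(|e_{\mu_0}(x_0)|+\mathbb E_{q_{\mu_0}}|x-x_0|\big)\lesssim R. \tag{4}
$$

**Lemma 2 [Stability].** Let admissible pairs $(f_j,g_j)$ with common parameters converge pointwise to $(f,g)$. Then their fixed points converge to $\mu_\star$, and $q_{j,\mu_j}\to q_\mu$ in $L^1$ whenever $\mu_j\to\mu$.

*Proof.* Convexity and uniform smoothness give locally uniform convergence of the gradients. Dominated convergence, using (3), gives the $L^1$ statement and $T_j(\mu)\to T(\mu)$. The fixed point of $T_j$ lies within $\kappa|T_j(\mu_\star)-\mu_\star|$ of $\mu_\star$. ∎

In Sections B.2–B.4 we assume that $f$ and $g$ are smooth, with bounded derivatives of every order at least two. Section B.5 removes this assumption.

### B.2 Averaging over the multiplier

We use the Hellinger-type metric

$$
\mathsf H(P,Q)=r\,\|P^{1/r}-Q^{1/r}\|_{L^r(dx)}.
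$$

It has three properties.

- **(H1)** For random densities, $\mathsf H(\mathbb EP,\mathbb EQ)\le\|\mathsf H(P,Q)\|_r$. Also, Markov kernels with a density do not increase $\mathsf H$. Both facts follow from Minkowski's inequality in the form $|(\int u)^{1/r}-(\int v)^{1/r}|^r\le\int|u^{1/r}-v^{1/r}|^r$.
- **(H2)** $\mathsf H(P,Q)^r\le r^r\|P-Q\|_{L^1}$, because $|u^{1/r}-v^{1/r}|^r\le|u-v|$.
- **(H3)** Along a differentiable path, $\mathsf H(P_1,P_0)\le\int_0^1\|\partial_s\ln P_s\|_{L^r(P_s)}\,ds$. This follows by differentiating $rP_s^{1/r}$.

For a matrix $S$, write $\partial^2Q_\theta[S]=\sum_{ij}S_{ij}\partial_{\theta_i}\partial_{\theta_j}Q_\theta$. Call a family of densities *regular* if, uniformly in $\theta$,

$$
\Big\|\frac{\langle\nabla_\theta Q_\theta,v\rangle}{Q_\theta}\Big\|_{L^r(Q_\theta)}\lesssim|v|,\qquad \Big\|\frac{\partial^2Q_\theta[S]}{Q_\theta}\Big\|_{L^r(Q_\theta)}\lesssim\|S\|_F. \tag{5}
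$$

Let $q^y_\mu(y)\propto e^{-f(y-\mu)-g(y)}$ be the law of $y=x+\mu$ under $q_\mu$.

**Lemma 3 [Regularity].** The families $\mu\mapsto q_{T^j(\mu)}$ and $\mu\mapsto q^y_{T^j(\mu)}$ are regular, uniformly over $0\le j\le K$.

*Proof.* Start with $q_\mu$, and put $V=V_\mu$. Define

$$
A=\nabla f-\mathbb E\nabla f,\qquad B=\nabla g(\cdot+\mu)-\mathbb E\nabla g(\cdot+\mu).
$$

These fields are centered and $1$-Lipschitz, and $A+B=\nabla V$. Since $\nabla_\mu\ln q_\mu=-B$, the first bound in (5) follows from (T1).

For the second, take $S$ symmetric with $\|S\|_F=1$, and put $u=SB$. Let $\mathcal D=\langle\nabla V,u\rangle-\operatorname{div}u$, which has mean zero. Direct differentiation gives

$$
\frac{\partial^2q_\mu[S]}{q_\mu}=B^\top SB-\operatorname{div}u+\text{constant}=\mathcal D-\big(A^\top SB-\mathbb E[A^\top SB]\big).
$$

We have $\|\nabla u\|_F\le1$. Applying (T1) to each coordinate of $u$ gives $\mathbb E|u|^2\lesssim1$. Applying it to $|u|$ then gives $\|u\|_{2r}\lesssim1$. The same holds for $SA$. Since $|\nabla(A^\top SB)|\le|SA|+|SB|$, the last bracket has $L^r$ norm $\lesssim1$.

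To bound $\mathcal D$, we use a classical change of variables. For $\lambda=\pm\frac12$, the map $x\mapsto x+\lambda u(x)$ is a diffeomorphism. The power series of the logarithm gives $\ln\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$ when $\|M\|_F\le\frac12$. Since $V$ is $1$-smooth,

$$
1=\mathbb E\big[\det(I+\lambda\nabla u)\,e^{V(x)-V(x+\lambda u)}\big]\ge\mathbb E\exp\big(-\lambda\mathcal D-\tfrac14-\tfrac18|u|^2\big).
$$

A variable $Z$ with $\mathbb Ee^Z\le1$ satisfies $\|Z_+\|_r\le r$. Using both signs of $\lambda$, we obtain $\|\mathcal D\|_r\le c(r+\|u\|_{2r}^2)\lesssim1$. So $(q_\mu)$ is regular. Exchanging the roles of $f$ and $g$ proves the same for $(q^y_\mu)$.

Next, $T(\mu)=-\rho^{-1}\int\nabla f\,q_\mu$. For a unit vector $v$, Cauchy–Schwarz gives

$$
|\langle v,\partial^2T[S]\rangle|=\rho^{-1}\Big|\mathbb E\Big[\langle v,A\rangle\frac{\partial^2q_\mu[S]}{q_\mu}\Big]\Big|\lesssim\|S\|_F .
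$$

The Jacobian $M_i$ of $T^i$ has operator norm at most one. By the chain rule, $\partial^2T^j[S]$ is a sum of $j$ terms, each the image of $\partial^2T[M_iSM_i^\top]$ under a matrix of norm at most one. Hence $|\partial^2T^j[S]|\lesssim\|S\|_F$. One more application of the chain rule proves the lemma. ∎

For fixed $x$, these densities and their first two parameter derivatives grow at most polynomially in the parameter. This justifies the Gaussian integration by parts below.

**Lemma 4 [Averaging].** Let $\xi=\sum_\ell F_\ell(W_\ell)$, where the $W_\ell$ are independent standard Gaussian vectors and $F_\ell$ is smooth, centered and $L_\ell$-Lipschitz. For each family in Lemma 3 and all $\theta,b$,

$$
\mathsf H(\mathbb EQ_{\theta+b+\xi},Q_\theta)\lesssim|b|+\sum_\ell L_\ell\|F_\ell\|_r .
$$

*Proof.* By (H3) and (5), $\mathsf H(Q_{\theta+b},Q_\theta)\lesssim|b|$. We may thus assume $b=0$.

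Let $(O_s)$ be the Ornstein–Uhlenbeck semigroup, and put $N_\ell=\int_0^\infty\nabla O_sF_\ell\,ds$. Gaussian integration by parts gives

$$
\mathbb E\langle\xi,\nabla\varphi(\xi)\rangle=\mathbb E\langle\Sigma,\nabla^2\varphi(\xi)\rangle_F,\qquad\Sigma=\sum_\ell N_\ell(\nabla F_\ell)^\top .
$$

Mehler's formula, with an independent Gaussian $W'$, reads

$$
\nabla O_sF(w)=\frac{e^{-s}}{\sqrt{1-e^{-2s}}}\,\mathbb E\big[F(e^{-s}w+\sqrt{1-e^{-2s}}\,W')\,W'^\top\big].
$$

By Bessel's inequality, the expectation has Frobenius norm at most $(O_s|F|^2)^{1/2}$. The prefactor integrates to $\pi/2$. Hence $\|\Sigma\|_r\le\frac\pi2\sum_\ell L_\ell\|F_\ell\|_r$.

Let $P_s=\mathbb EQ_{\theta+s\xi}$. Then $\partial_sP_s=s\,\mathbb E\,\partial^2Q_{\theta+s\xi}[\Sigma]$. Hölder's inequality and (5) give

$$
\Big(\int\frac{|\partial_sP_s|^r}{P_s^{r-1}}\Big)^{1/r}\le\Big(\mathbb E\int\frac{|\partial^2Q_{\theta+s\xi}[\Sigma]|^r}{Q_{\theta+s\xi}^{r-1}}\Big)^{1/r}\lesssim\|\Sigma\|_r .
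$$

Now apply (H3). ∎

### B.3 The inner chain

Fix $\mu$, and put $\Delta=\Delta(\mu)=\sqrt d+|\mu-\mu_\star|/R$. Let $X$ solve $dX=-\nabla V_\mu(X)\,ds+\sqrt2\,dB$ from $\nu_0=\mathcal N(\hat x_\mu,I/2)$, coupled with the inner chains.

**Lemma 5 [Inner chain].**

1. $|\hat x_\mu-x_0|\lesssim R+|\mu-\mu_\star|$ and $|\nabla V_\mu(\hat x_\mu)|\lesssim\Delta$. Moreover, $\nu_0\le e^\Xi q_\mu$ with $\Xi\lesssim\Delta^2$.
2. $\|X_\Theta-\hat x_\mu\|_r\lesssim\Delta$ and $D(\operatorname{law}(X_\Theta)\|q_\mu)\lesssim t^{-2r}\Delta^2$.
3. $\|x^\tau-X_\Theta\|_r\lesssim\tau\Delta$ for every $\tau=2^{-\ell}$.
4. $x^\tau$ is a $\sqrt{1+2\Theta}$-Lipschitz function of its standard Gaussian inputs.

*Proof.* Write $V=V_\mu$, and let $m$ be a minimizer.

*Part 1.* By (2) and (4), $|x_0-m|\lesssim R+|\mu-\mu_\star|$. By co-coercivity and (1), a unit gradient step $x\mapsto x_+$ satisfies

$$
|x_+-m|^2\le|x-m|^2-\langle\nabla V(x),x-m\rangle\le\Big(1-\frac1{4\kappa}\Big)|x-m|^2+1 .
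$$

The distance to $m$ never increases, which gives the first claim. Since $e^{-\Theta/(4\kappa)}\le R^{-2}$, we also get $|\nabla V(\hat x_\mu)|\le|\hat x_\mu-m|\lesssim\Delta$.

Up to a constant, $\ln(\nu_0/q_\mu)$ equals $V(x)-|x-\hat x_\mu|^2$. By smoothness, this function is at most $V(\hat x_\mu)+\frac12|\nabla V(\hat x_\mu)|^2$. By convexity, its mean under $\nu_0$ is at least $V(\hat x_\mu)-d/2$. Therefore

$$
\sup\ln(\nu_0/q_\mu)\le D(\nu_0\|q_\mu)+\Delta^2\cdot(\kappa\Lambda)^c .
$$

The log-Sobolev inequality gives $D(\nu_0\|q_\mu)\lesssim\mathbb E_{\nu_0}|\nabla V(x)-2(x-\hat x_\mu)|^2\lesssim\Delta^2$.

*Part 2.* We use the elementary implication

$$
\mathbb Ee^{Y^2}\le e^{a}\ \Longrightarrow\ \|Y\|_r\le c\sqrt{a+r}. \tag{6}
$$

Under $q_\mu$, the function $|x-\hat x_\mu|$ is sub-Gaussian with proxy $c\kappa$, and its mean is $\lesssim\Delta$ by (2). The law of $X_\Theta$ is at most $e^\Xi q_\mu$, so (6) gives the moment bound. The divergence bound follows from (T1) and the choice of $c_1$.

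*Part 3.* Put $Z_s=\nabla V(X_s)$ and $E_j=\int_{j\tau}^{(j+1)\tau}(Z_s-Z_{j\tau})\,ds$. The error $\epsilon_j$ between step $j$ of the chain and $X_{j\tau}$ satisfies

$$
\epsilon_0=0,\qquad\epsilon_{j+1}=(I-\tau H_j)\epsilon_j+E_j,\qquad0\preceq H_j\preceq I .
$$

Define $S_0=0$ and $S_{j+1}=(1-\tau)S_j+E_j$. Then

$$
\epsilon_{j+1}-S_{j+1}=(I-\tau H_j)(\epsilon_j-S_j)+\tau(I-H_j)S_j .
$$

It follows that $\|x^\tau-X_\Theta\|_r\le(1+\Theta)\max_N\|S_N\|_r$.

We can write $S_N=\int_0^{N\tau}w(s)\,dZ_s$, where $w(s)=(1-\tau)^{N-1-j}((j+1)\tau-s)$ on $[j\tau,(j+1)\tau)$. This weight satisfies $\int w^2\le\tau^2/3$.

Suppose first that $X$ is stationary. Its time reversal on $[0,N\tau]$ is then the same diffusion. Let $M$ and $\bar M$ be the martingale parts of $Z$ in the two time directions. Subtracting the two Itô formulas cancels the drift and gives the Lyons–Zheng identity

$$
2S_N=\int w(s)\,dM_s-\int w(N\tau-s)\,d\bar M_s .
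$$

Because $\|\nabla^2V\|_{\rm op}\le1$, each integral has quadratic variation at most $\tau^2|v|^2$ in direction $v$. The exponential martingale bound and Cauchy–Schwarz give $\mathbb Ee^{\langle v,S_N\rangle}\le e^{\tau^2|v|^2/2}$. Integrating over $v\sim\mathcal N(0,I/(2\tau^2))$ yields

$$
\mathbb Ee^{|S_N|^2/(4\tau^2)}\le2^{d/2}.
$$

Now $S_N$ is a function of the path of $X$. Starting from $\nu_0$ multiplies this expectation by at most $e^\Xi$. By (6), $\|S_N\|_r\lesssim\tau\Delta$.

*Part 4.* The map $x\mapsto x-\tau\nabla V(x)$ is nonexpansive. The initial noise has coefficient $1/\sqrt2$, and each of the $\Theta/\tau$ later noises has coefficient $\sqrt{2\tau}$. Apply Cauchy–Schwarz. ∎

### B.4 Convergence of the dual iterations

We now assume $t\ge(\kappa\Lambda)^c\sqrt d$ with $c$ large. Each level costs $O(n\Theta)$ queries. By (T4), the output stage costs $\lesssim n$. The total is $\lesssim n$, so our choice of $n$ gives $n\le t\lesssim n$. In particular, $\sqrt d/n$ is smaller than any prescribed negative power of $\kappa\Lambda$ once $c$ is large enough.

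**Lemma 6 [Dual iterations].** We have $\|\mu_K-\mu_\star\|_r\lesssim R$ and

$$
\mathsf H(\mathbb Eq_{\mu_K},q_{\mu_\star})+\mathsf H(\mathbb Eq^y_{\mu_K},q^y_{\mu_\star})\lesssim\sqrt d/n .
$$

*Proof.* Condition on $\mu_k=\mu$ and write

$$
\mu_{k+1}=T(\mu)+b+\sum_\ell F_\ell,\qquad F_\ell=Y_\ell-\mathbb EY_\ell .
$$

The means of the levels telescope, so $b=\mathbb Ee_\mu(x^{1/n})-\mathbb E_{q_\mu}e_\mu$. Parts 2 and 3 of Lemma 5 and the transport inequality in (T1) give $|b|\lesssim\Delta/n$.

By the same two parts, each summand at level $\ell$ has centered $L^r$ norm $\lesssim\tau_\ell\Delta$. This includes $\ell=0$. By Part 4, each summand is Lipschitz in its Gaussian inputs with constant $\lesssim1$. Here we use that a coarse input is the sum of two fine inputs divided by $\sqrt2$. Averaging $n\tau_\ell$ independent copies and using (T3), we get

$$
\|F_\ell\|_r\lesssim\frac{\tau_\ell\Delta}{\sqrt{n\tau_\ell}},\qquad L_\ell\lesssim\frac1{\sqrt{n\tau_\ell}},\qquad L_\ell\|F_\ell\|_r\lesssim\frac\Delta n. \tag{7}
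$$

Let $a_k=\|\mu_k-\mu_\star\|_r$. By (7) and contraction, there is $A\lesssim1$, independent of $k$, such that

$$
a_{k+1}\le(1-1/\kappa)a_k+An^{-1/2}(\sqrt d+a_k/R).
$$

We may assume $n\ge(2\kappa A)^2$. Induction then gives $a_k\le a_0+\sqrt d\lesssim R$. Hence $\|\Delta(\mu_k)\|_r\lesssim\sqrt d$ for all $k\le K$.

Define $P_k=\mathbb Eq_{T^{K-k}(\mu_k)}$. Conditionally on $\mu_k$, apply Lemma 4 to the family $q_{T^{K-k-1}(\cdot)}$ at $\theta=T(\mu_k)$. Then (7) and (H1) give

$$
\mathsf H(P_{k+1},P_k)\lesssim\|\Delta(\mu_k)\|_r/n\lesssim\sqrt d/n .
$$

Also $\mathsf H(P_0,q_{\mu_\star})\lesssim e^{-K/\kappa}R\le1/t$. Summing over $k$ proves the bound for $q$. The proof for $q^y$ is identical. ∎

### B.5 Proof of Proposition 4.1

Let $\bar P$ be the law that $x_{\rm out}$ would have if step 6 sampled its Gibbs law exactly. Put $Q=q_{\mu_\star}$.

**Step 1: the output stage.** Condition on $\mu_K=\mu$. By (H3), two Gaussians with identity covariance and means $v,v'$ are at distance $\lesssim|v-v'|$. By (H1) and Lemma 5,

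$$
\mathsf H\big(\operatorname{law}(\zeta),\operatorname{law}(X_\Theta+w)\big)\lesssim\Delta/n .
$$

By (H2), Pinsker's inequality and Lemma 5, $\mathsf H(\operatorname{law}(X_\Theta),q_\mu)\lesssim\Delta/n$. So $\operatorname{law}(\zeta)$ is within $\lesssim\Delta/n$ of $q_\mu*\mathcal N(0,I)$. By Bayes' rule, the kernel that sends $\zeta$ to the density proportional to $e^{-U}$ maps this convolution to $q_\mu$.

It remains to account for the linear term in step 6. Since $U$ is $1$-strongly convex and $2$-smooth,

$$
|x'-\zeta|\le2|\nabla V_\mu(\zeta)|,\qquad|\nabla U(x')|\le2^{1-\Theta}|\nabla V_\mu(\zeta)| .
$$

Lemma 5 gives $\|\nabla V_\mu(\zeta)\|_r\lesssim\Delta$. All linear tilts of $e^{-U}$ are $1$-strongly log-concave. By (H3) and (T1), the tilt moves the density by $\lesssim|\nabla U(x')|$, whose $L^r$ norm is $\lesssim\Delta/n$.

Averaging over $\mu_K$ with (H1) and using Lemma 6, we obtain

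$$
\sigma:=\tfrac43\,\mathsf H(\bar P,Q)\lesssim\sqrt d/n .
$$

We may assume $\sigma\le1/e$.

**Step 2: from $\mathsf H$ to the divergence.** Let $\psi=\ln(\bar P/Q)$. We have

$$
\mathsf H(\bar P,Q)^r=\mathbb E_{\bar P}\big|r(1-e^{-\psi/r})\big|^r,\qquad\big|r(1-e^{-\psi/r})\big|\ge\tfrac34|\min(\psi,1)| .
$$

Using also the symmetry of $\mathsf H$, we get

$$
\|\min(\psi,1)\|_{L^r(\bar P)}\le\sigma,\qquad\bar P(\psi>1)\le\sigma^r,\qquad Q(\psi<-1)\le\sigma^r. \tag{8}
$$

A Gibbs density with a $2$-smooth potential is at most $\pi^{-d/2}$, so $\bar P\le1$. Part 1 of Lemma 5, applied at $\mu_\star$, then gives $\psi_+(x)\lesssim R^2+|x-x_0|^2$. An exact sample in step 6 lies within $c\sqrt d$ of $x'$ in $L^8$. Together with Step 1 and Lemmas 5 and 6, this shows $\|x-x_0\|_{L^8(\bar P)}\lesssim R$. Hence $\mathbb E_{\bar P}\psi_+^4\lesssim R^8$.

By (8), Cauchy–Schwarz and $r\ge8\ln R$,

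$$
\mathbb E_{\bar P}\psi^2\lesssim\sigma^2+\sigma^{r/2}R^4\lesssim\sigma^2 .
$$

For $\psi\ge-1$ we have $\psi-1+e^{-\psi}\le\psi^2$. Therefore

$$
D(\bar P\|Q)=\mathbb E_{\bar P}[\psi-1+e^{-\psi}]\le\mathbb E_{\bar P}\psi^2+Q(\psi<-1).
$$

We have proved

$$
D(\bar P\|Q)+\mathbb E_{\bar P}\psi^2\lesssim d/n^2. \tag{9}
$$

**Step 3: removing the extra smoothness.** Convolve $f$ and $g$ with a smooth, even, compactly supported probability kernel of vanishing width. Admissibility is preserved, and the gradients converge uniformly. For small widths, the initial residuals are still bounded by $R$, so (9) holds with the same algorithmic parameters.

With the same Gaussian draws, $\mu_K$, $\zeta$ and $x'$ converge almost surely. Hence $\bar P$ converges in $L^1$, and so does $Q$ by Lemma 2. Fatou's lemma, along an almost everywhere convergent subsequence, preserves (9). The same approximation and lower semicontinuity of $\chi^2$ show that (T4) needs only a Lipschitz gradient.

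**Step 4: the actual output.** Let $\hat P=\operatorname{law}(x_{\rm out})$. By (T4) and joint convexity, $\chi^2:=\chi^2(\hat P\|\bar P)\le2d/n^2$. Thus

$$
D(\hat P\|Q)=D(\hat P\|\bar P)+\mathbb E_{\hat P}\psi\le\chi^2+D(\bar P\|Q)+\big(\chi^2\,\mathbb E_{\bar P}\psi^2\big)^{1/2}\lesssim\frac d{n^2}\lesssim\frac d{t^2}.
$$

The same four steps apply to $y=x_{\rm out}+\mu_K$ with $Q=q^y_{\mu_\star}$. Indeed, $\mathsf H$ and $\chi^2$ are translation invariant, Lemma 6 covers $q^y$, and the extra shift $\mu_K-\mu_\star$ in Step 2 has $L^8$ norm $\lesssim R$. Applying $P_{\mathcal C}$ and the data processing inequality gives the bound for $z_{\rm out}$. ∎

### B.6 Proof of Proposition 4.2

We first construct hard admissible pairs on $\mathbb R^{d-1}$, and then realize their common penalty by a convex set. Throughout, $\rho=1$. It suffices to treat $t$ above a universal threshold, since smaller budgets are covered by changing the constants.

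**Step 1: the instances.** Let $k=\lceil10\log_2t\rceil$. Let $m$ be the largest odd integer not exceeding $\min\{t^3,(d-1)/(k+1)\}$. For a small universal constant $c_0$, put

$$
\gamma=c_0k^{-3},\qquad\omega=700\sqrt{kt}/\gamma .
$$

Fix a smooth even function $\phi_1:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. For $u\in\mathbb R^k$, let $\phi(u)=\prod_j\phi_1(ku_j)$. Its standard Gaussian mean satisfies $\bar\phi\ge(1-0.8/k)^k\ge\frac15$. Its gradient and Hessian have norm $O(k^3)$.

For a table $\sigma:\{\pm1\}^k\to\{\pm1\}$, define on $\mathbb R\times\mathbb R^k$

$$
f_\sigma(a,u)=\frac{a^2+|u|^2}2-\ln\big(1+\gamma\,\sigma(\operatorname{sgn}u)\,\phi(u)\sin a\big),\qquad G(a)=\frac{a^2}4+\frac{1-\cos\omega a}{4\omega^2}.
$$

The function $f_\sigma$ is smooth, because $\phi$ vanishes near the coordinate hyperplanes. For small $c_0$, we have $\frac12I\preceq\nabla^2f_\sigma\preceq\frac32I$. Also $\nabla f_\sigma(0)=0$ and $\frac14\le G''\le\frac34$.

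Take $m$ such blocks, with tables $\sigma_1,\dots,\sigma_m$. Let $f_0=\sum_if_{\sigma_i}(a_i,u_i)$, plus half the squared norm of any unused coordinates. Let $g_0=\sum_iG(a_i)$. The target $q_{\mu_\star}$ of the pair $(f_0,g_0)$ is a product over blocks.

**Step 2: the multiplier.** Consider one block, and let $\bar\sigma$ be the average of its table. The multiplier vanishes in the $u$ coordinates. If its $a$ coordinate is $\theta$, the marginal of $a$ is proportional to

$$
e^{-a^2/2-G(a+\theta)}(1+\varepsilon\sin a),\qquad\varepsilon=\gamma\bar\phi\bar\sigma. \tag{10}
$$

The fixed-point equation is $\theta=\Psi(\theta,\varepsilon):=\mathbb E\,G'(a+\theta)$. The proof of Proposition 3.1, applied in dimension one, gives $0\le\partial_\theta\Psi\le\frac35$. As $(\theta,\varepsilon,1/\omega)\to0$,

$$
\partial_\varepsilon\Psi=\operatorname{Cov}\Big(G'(a+\theta),\frac{\sin a}{1+\varepsilon\sin a}\Big)\longrightarrow\frac12\,\mathbb E_{\mathcal N(0,2/3)}[a\sin a]=\frac{e^{-1/3}}3\in\Big(\frac15,\frac14\Big).
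$$

By symmetry, the fixed point is zero when $\varepsilon=0$. The implicit function theorem shows that its derivative in $\varepsilon$ lies in $[\frac15,1]$ on a universal neighborhood of zero. Thus, for large $t$, the multiplier is a function $\theta(\bar\sigma)$ with

$$
\theta(0)=0,\qquad\gamma/25\le\theta'\le\gamma\quad\text{on }[-1,1]. \tag{11}
$$

The oscillating factor in (10) is proportional to $1+\cos(\omega(a+\theta))/(4\omega^2)+O(\omega^{-4})$, uniformly in $a$. The remaining factor is a Gaussian density of variance $2/3$ times $1+\varepsilon\sin a$. Its Fourier transform at $\omega$ and $2\omega$ is $O(e^{-c'\omega^2})$. Hence, under the target,

$$
\mathbb E\cos(\omega a)=\frac{\cos(\omega\theta(\bar\sigma))}{8\omega^2}+O(\omega^{-4}). \tag{12}
$$

**Step 3: hidden signs.** By (11), there are points

$$
0=b_0<\dots<b_{k+1}\le\tfrac14\sqrt{k/t}\qquad\text{with}\qquad\omega\,\theta(b_j)=j\pi .
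$$

Define probability weights $w_j\propto\prod_{i\ne j}|b_j-b_i|^{-1}$. The divided difference of order $k+1$ annihilates polynomials of degree at most $k$, so

$$
\sum_j(-1)^jw_jb_j^l=0\qquad(0\le l\le k). \tag{13}
$$

Independently in each block, draw $j$ with law $w$ and set $s=(-1)^j$. Then fill the table with i.i.d. signs of mean $b_j$. By (13) with $l=0$, the sign $s$ is uniform.

An evaluation of $(f_0,\nabla f_0)$ reads at most one entry of each table. We may reveal entries only when they are first needed. The output of the algorithm is then a fixed randomized function of $m$ streams, each consisting of $t$ signs that are i.i.d. given the index $j$ of the block.

Given $s$, a stream $\xi$ has density

$$
\sum_{I\subset\{1,\dots,t\}}\mathbb E[b_j^{|I|}\mid s]\prod_{i\in I}\xi_i
$$

with respect to the uniform law. By (13) and orthogonality, the squared $L^2$ distance between the densities for $s=1$ and $s=-1$ is at most

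$$
\sum_{l>k}\binom tlb_{k+1}^{2l}\le\sum_{l>k}(e/16)^l\le4^{-k}.
$$

Their total variation distance is therefore at most $2^{-k}\le t^{-10}$. Summing over blocks, the joint law of the output and $(s_1,\dots,s_m)$ is within $t^{-7}$ of a law under which the two are independent and the signs are uniform.

**Step 4: a test.** Given a point, draw independent signs $B_i$ with means $\cos(\omega a_i)$. Consider the event $\mathcal E=\{\sum_is_iB_i>0\}$. Since $m$ is odd, Step 3 shows that $\mathbb P(\mathcal E)\le\frac12+t^{-7}$ when the point is the output of the algorithm.

Now draw the point from the target. Hoeffding's inequality gives, in each block,

$$
\mathbb P\big(|\bar\sigma-b_j|>1/(\gamma\omega)\big)\le2\exp\big(-2^k/(2\gamma^2\omega^2)\big)\le t^{-10}.
$$

Outside these events, (11) gives $s\cos(\omega\theta(\bar\sigma))\ge\cos1>\frac12$ in every block. Given such tables and indices, the signs $s_iB_i$ are independent. By (12), their means are at least $1/(20\omega^2)$.

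The probability that $m$ i.i.d. signs of mean $x$ have positive sum equals $\frac12$ at $x=0$. Its derivative is

$$
m2^{-m}\binom{m-1}{(m-1)/2}(1-x^2)^{(m-1)/2}\ge c'\sqrt m\qquad\text{for }0\le x\le m^{-1/2}.
$$

By monotonicity in each mean, the target therefore satisfies

$$
\mathbb P(\mathcal E)\ge\tfrac12+c'\min\{1,\sqrt m/\omega^2\}-t^{-7}.
$$

Given the tables and indices, the two probabilities of $\mathcal E$ differ by at most the total variation error. Recall that $\omega^2$ has order $k^7t$ and that $m\ge c'\min\{t^3,d/k\}$. For some choice of tables, the error is thus at least

$$
c'\min\{1,\sqrt m/\omega^2\}-2t^{-7}\ \ge\ c'\min\Big\{1,\frac{\sqrt d}{t\ln^8t}\Big\}. \tag{14}
$$

**Step 5: realization by a convex set.** Let a star denote convex conjugation. Since $(G^*)''\in[\frac43,4]$, the function $h_1=(G^*-\frac12|\cdot|^2)^*$ is finite and convex, and $G$ is its Moreau envelope. It is even, with minimum $h_1(0)=0$. Summing over blocks gives a finite convex $h\ge0$ with $h(0)=0$ and

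$$
g_0(y)=\min_z\big\{h(z)+\tfrac12|y-z|^2\big\}.
$$

For $\eta>0$, define on $\mathbb R^{d-1}\times\mathbb R$

$$
\mathcal C_\eta=\{(z,w):\eta h(z)+\eta^2|z|^2\le w\le1\},\qquad f(x,v)=f_0(x)+\tfrac12(v+1/\eta)^2 .
$$

Take $x_0=0$ and $\mu_0=(0,-1/\eta)$. The set $\mathcal C_\eta$ is compact, convex, has nonempty interior, and does not depend on the tables. We have $z_0=0$ and $\nabla f(0)+\mu_0=0$, so $R=\sqrt d$.

Expanding the square gives

$$
\tfrac12\operatorname{dist}\big((y,v)+\mu_0,\mathcal C_\eta\big)^2=\frac1{2\eta^2}-\frac v\eta+\tilde g_\eta(y,v),
$$

where

$$
\tilde g_\eta(y,v)=\min_{(z,w)\in\mathcal C_\eta}\Big\{\tfrac12|y-z|^2+\tfrac12(v-w)^2+\frac w\eta\Big\}.
$$

The function $\tilde g_\eta$ is convex and $1$-smooth. The terms $\pm v/\eta$ cancel in the potential. Consequently, the law $q_{\mu_0+\nu}$ for $(f,\mathcal C_\eta)$ equals the law $q_\nu$ for the admissible pair $(f_0+\frac12v^2,\tilde g_\eta)$. Their dual maps correspond under the same translation, so the two problems have the same target.

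As $\eta\to0$, we have $\tilde g_\eta\to g_0+\frac12v^2$ pointwise. For the upper limit, take the minimizing $z$ for $g_0(y)$ and $w=\eta h(z)+\eta^2|z|^2$. For the lower limit, when $\eta|v|<1$, the expression being minimized is at least $\frac12v^2+(1-\eta|v|)g_0(y)$.

By Lemma 2, the target converges in total variation to the target of $(f_0,g_0)$ times $\mathcal N(0,\frac12)$. There are finitely many tables, so a single $\eta$ makes this distance less than half the bound (14) for all of them. Each evaluation of $(f,\nabla f)$ can be simulated by one evaluation of $(f_0,\nabla f_0)$. Discarding the last coordinate of the output and applying (14) completes the proof. ∎
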